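# How Much Simplification Does Blind Minimality Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Formula progression turns a decision process with non-Markovian rewards into a Markov decision process (MDP) that is *blind minimal*, provided the progressed formulae are compared up to semantic equivalence. We ask how far this test can be weakened if the reward formulae may be written in any way and at any length. We give a six-state process and star-free reward functions $R_n$ whose minimal MDPs have at most $12n$ states. Every \$FLTL specification with positive rewards that pays $R_n$ yields at least $2^{\lfloor n/2\rfloor}$ states when formulae are compared up to the lattice laws: associativity, commutativity, idempotence, absorption and the rules for constants. Adding the distributive law removes the gap. Every star-free reward function then has a reward-normal specification, possibly very long, whose progression is exactly blind minimal.

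## 1 INTRODUCTION

In many planning problems, the reward depends on the sequence of states that led to the current one. Such a decision process with non-Markovian rewards (NMRDP) is usually solved by building an equivalent expanded MDP (XMDP). Its states, called e-states, record enough history to determine the rewards (Bacchus et al., 1996). State-based solution methods pay for every e-state they visit, so the record should be no finer than necessary.

Thiébaux, Kabanza and Slaney (2002) write rewards in a future temporal logic, \$FLTL, and take as the record the result of *progressing* the reward formulae through the history. Their XMDP can be built on the fly. It is also *blind minimal*: it separates two histories ending in the same state only if they earn different rewards, now or on some continuation.

A progression step takes linear time. Blind minimality, however, also relies on merging e-states whose specifications are *semantically* equivalent, which calls for temporal theorem proving. It is tempting to simplify the formulae by cheap algebraic rules and compare the results instead. This plainly fails for badly written formulae. The question we address is whether it succeeds for well written ones.

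The answer turns on the distributive law. The laws of lattices include flattening, reordering, removal of duplicates and absorption, and equivalence under them is decidable in polynomial time (Freese et al., 1995). We show that they can leave an exponential excess of e-states which no choice of formulae with positive rewards avoids. Once distributivity is added, suitable formulae achieve exact blind minimality for every reward function expressible in past temporal logic (PLTL). The comparison of e-states then needs no temporal reasoning.

Section 2 recalls the setting and defines the two ways of comparing formulae. Section 3 presents the lower bound and Section 4 the positive result. Section 5 discusses earlier work and what remains open. The proofs are in Appendices A and B.

## 2 BACKGROUND

### 2.1 NMRDPs AND BLIND MINIMALITY

An NMRDP has a finite set $S$ of states, each a subset of a finite set of propositions, an initial state $s_0$, and actions with Markovian transition probabilities. Its reward function $R$ maps *histories*, that is nonempty finite state sequences, to real numbers. A history is *feasible* if it starts at $s_0$ and each of its transitions has positive probability under some action.

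The *residual* of $R$ after a possibly empty sequence $u$ is the function $R_u(v)=R(uv)$ on histories $v$. The blind-minimal XMDP has one e-state for each triple
$$\langle \text{last state of } u,\ R(u),\ R_u\rangle$$
with $u$ feasible. If all transitions are possible, this is also the minimal equivalent XMDP.

We call $R$ *star-free* if it takes finitely many values and the histories earning each value form a star-free language. These are the reward functions expressible in PLTL. Such a function has finitely many residuals, and no state sequence permutes two or more of them cyclically (McNaughton and Papert, 1971).

### 2.2 \$FLTL AND PROGRESSION

This subsection follows (Thiébaux et al., 2002). Formulae are built from $\top$, $\bot$, literals $p$ and $\neg p$, and a constant \$ standing for a reward now. The connectives are $\wedge$, $\vee$, $\bigcirc$ (next) and $\mathsf U$ (weak until).

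Let $\Gamma$ be an infinite state sequence, $\Gamma(i)$ its prefix up to stage $i$, and $B$ a set of histories. The relation $\Gamma\models_B f$ is the usual one, with \$ true at stage $i$ iff $\Gamma(i)\in B$. The behavior $B_f$ represented by $f$ is the intersection of all $B$ that make $f$ true on every $\Gamma$. The formula is *reward-normal* if $\Gamma\models_B f$ holds exactly when $B$ contains every prefix of $\Gamma$ that lies in $B_f$.

The progression $\mathrm{Prog}(b,s,f)$ evaluates literals in the state $s$ and gives \$ the truth value $b$. It fixes $\top$ and $\bot$, commutes with $\wedge$ and $\vee$, and satisfies
$$\mathrm{Prog}(b,s,\bigcirc f)=f,$$
$$\mathrm{Prog}(b,s,f_1\mathsf U f_2)=\mathrm{Prog}(b,s,f_2)\vee\big(\mathrm{Prog}(b,s,f_1)\wedge (f_1\mathsf U f_2)\big).$$
When $b$ is the truth value of \$ at stage $i$, the formula $f$ holds at stage $i$ iff $\mathrm{Prog}(b,\Gamma_i,f)$ holds at stage $i+1$.

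A *specification* is a finite collection of pairs $(f:r)$ with $r$ real. At state $s$, the pair pays $r$ if $\mathrm{Prog}(\mathrm{false},s,f)$ reduces to $\bot$ by elimination of constants. Then $f$ is replaced by $\mathrm{Prog}(b,s,f)$, where $b$ records whether the pair paid. The specification *pays* $R$ if the total paid at the end of each feasible history $u$ is $R(u)$.

### 2.3 COMPARING FORMULAE

Call literals, \$, and formulae headed by $\bigcirc$ or $\mathsf U$ *atoms*. Progression only produces $\wedge,\vee$-combinations of constants and of atoms already present in the specification.

**Definition 1** *Two such combinations are* lattice equivalent *if they are equal by associativity, commutativity and idempotence of $\wedge$ and $\vee$, the rules for $\top$ and $\bot$, and the absorption laws*
$$f\wedge(f\vee g)=f=f\vee(f\wedge g).$$
*They are* distributively equivalent *if the distributive law may also be used.*

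Distributive equivalence is equality as Boolean functions of independent atoms. Neither equivalence affects the payments. Progression never alters the inside of an atom, so any simplification there can be regarded as part of writing the specification.

**Definition 2** *In the* lattice XMDP *of a specification, two feasible histories lead to the same e-state iff they end in the same state, earn the same reward, and progress the specification to lattice-equivalent formulae with the same rewards. The* distributive XMDP *is defined in the same way with distributive equivalence.*

## 3 PROGRESSION WITH THE LATTICE LAWS

### 3.1 THE CONVEYOR BELT

Our process has six states, each naming an event. It has one action, which chooses the next state uniformly at random, and it starts in state *back*.

For $n\ge2$, the reward $R_n$ concerns a parcel on a belt with positions $1,\dots,2n-1$. The parcel starts at position 1, and there is a station at position $n$. The position of the parcel is not part of the state. It is determined by the history as follows.

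| State | Effect on the parcel |
|---|---|
| *fwd* | moves up one position, unless at $2n-1$ |
| *back* | moves down one position, unless at $1$ |
| *right* | if at the station, moves to $n+1$ |
| *left* | if at the station, moves to $n-1$ |
| *deliver* | if at the station, is removed and earns reward 1 |
| *discard* | if at the station, is removed |

There are no other rewards.

The function $R_n$ has $2n$ residuals, one for each position and one for the empty belt. Only one of its e-states is rewarded, and *deliver* never leaves the parcel at the station, so the minimal XMDP has at most $12n$ e-states. No event reverses the order of two positions that stay on the belt. Hence no sequence permutes residuals cyclically, and $R_n$ is star-free (McNaughton and Papert, 1971).

### 3.2 THE LOWER BOUND

Each unfolding of an until formula places new obligations inside the older ones. The nesting can therefore reveal the order of past events even when that order no longer matters. For instance,
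$$(x\vee y)\wedge\big((x\wedge y)\vee z\big)\qquad\text{and}\qquad (x\wedge y)\vee\big((x\vee y)\wedge z\big)$$
wrap the same two obligations around $z$ in opposite orders. They are distributively equivalent but not lattice equivalent.

One might hope to cancel such traces by adding redundant subformulae, or by dividing the reward among several formulae. The following theorem rules this out.

**Theorem 1** *Let $\phi$ be any \$FLTL specification with positive rewards that pays $R_n$. Then the lattice XMDP of $\phi$ has at least $2^{\lfloor n/2\rfloor}$ e-states.*

There is no restriction on the number or the length of the formulae, and they need not be reward-normal. Since the process has one action, the envelope of a complete policy contains all these e-states.

The proof has two parts. The first shows that three adjacent positions of the parcel cannot be tracked with one formula each, even if every operation is followed by an arbitrarily long clean-up sequence. The second amplifies this small failure. From the formulae for $d$ positions it extracts two disjoint families, each of which tracks $d-2$ positions.

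## 4 PROGRESSION WITH DISTRIBUTIVITY

Distributive equivalence is still much finer than semantic equivalence. It requires two formulae to agree on all valuations of their atoms, including valuations that no future can produce. For blind minimality, we must arrange that these impossible valuations also draw no irrelevant distinctions. Moreover, \$FLTL lets us negate neither \$ nor an until formula.

Both difficulties can be overcome. We encode information about the future by an antichain of valuations. A valuation strictly above the antichain is read as "the deferred obligations will all be met". Any other invalid valuation is read as "they will be violated". This reading is monotone, and it can be made to commute with progression.

**Theorem 2** *Every star-free reward function $R$ is represented and paid by a reward-normal specification $\phi$, with one formula for each nonzero value of $R$, such that:*

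1. *no formula ever progresses to $\bot$;*
2. *the progressions of $\phi$ through histories $u$ and $v$ are distributively equivalent iff $R_u=R_v$.*

*Hence, for every NMRDP with reward function $R$, the distributive XMDP of $\phi$ is blind minimal.*

In particular, one formula with reward 1 yields at most $12n$ e-states for the conveyor belt. The construction starts from the set of all residuals and can produce very long formulae. It shows what progression can achieve, but it is not an efficient rewriting procedure.

## 5 RELATED AND FUTURE WORK

The logic, the progression of rewards and blind minimality are due to (Thiébaux et al., 2002). The experiments of (Gretton et al., 2003) show that the way a reward is written strongly affects running time. Working modulo propositional equivalence is standard in translations of temporal logic into automata, see e.g. (Esparza and Křetínský, 2014). It is also known that propositional simplification misses temporal equivalences of a given formula, see e.g. (Amjad et al., 2024). Our question differs in that the *reward* is given and the formula is free. We know of no earlier bound on the excess of progression states over the minimal automaton that holds for all formulae expressing a property.

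The closest lower bound is that of (Maler and Pnueli, 1990), who show that cascade decompositions of an elevator-like automaton must be exponentially large. Our belt, and the strategy of giving up positions in return for a doubling, are in the same spirit. Their bound does not apply to progression, because a progressed formula is a *function* on the configurations of a cascade. Indeed, Theorem 2 shows that there need be no excess at all. The obstruction in Theorem 1 comes from the structure of free lattices (Whitman, 1941).

The proof of Theorem 2 uses the decomposition theorem of (Krohn and Rhodes, 1965) and the induction on states and letters of (Wilke, 1999). Its treatment of invalid valuations borrows the idea behind slice functions (Berkowitz, 1982). It implies that PLTL rewards are expressible in \$FLTL, which is one direction of a question in (Thiébaux et al., 2006). Our concern, however, is the stronger requirement that the transitions of the minimal automaton hold as Boolean identities. Brafman et al. (2017) obtain small XMDPs by the alternative route of minimising automata explicitly.

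Several questions remain. Theorem 1 counts the e-states of an exact translation, and does not bound the quality of an approximate policy found by a deadline. It also leaves out specifications in which positive and negative payments cancel. For Theorem 2, we do not know how long the formulae must be. Finally, there are theories between lattices and distributive lattices, and it would be interesting to know whether the modular law already suffices.

## A PROOF OF THEOREM 1

### A.1 FREE LATTICES AND SUBSTITUTIONS

List the atoms occurring in $\phi$ as $z_1,\dots,z_m$, in order of length. A *term* is a binary tree over these atoms, $\top$, $\bot$, $\wedge$ and $\vee$. Terms modulo lattice equivalence form $L$, the free lattice on the atoms with a new top and bottom adjoined. The symbols $=$ and $\le$ refer to $L$, whereas subterms and occurrences refer to trees.

Each non-constant $T\in L$ has a shortest term, unique up to associativity and commutativity. We call $T$ an atom, a conjunction or a disjunction according to this term, and take its length as the length of $T$. Let $M(T)$ be the set of conjuncts of this term, after flattening, if $T$ is a conjunction. Otherwise let $M(T)=\{T\}$.

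We use the following classical facts and their duals (Whitman, 1941; Freese et al., 1995, Chapter 1). Here $P$ is a finite nonempty subset of $L$.

- **(W)** If $\bigwedge P\le u\vee u'$, then $\bigwedge P\le u$, or $\bigwedge P\le u'$, or $p\le u\vee u'$ for some $p\in P$. If $\bigwedge P\le z_k$, then $p\le z_k$ for some $p\in P$.
- **(C)** The members of $M(T)$ are pairwise incomparable. If $T=\bigwedge P$, then each member of $M(T)$ lies above some member of $P$.

The *level* of a non-constant element is the least $k$ such that it has a term over $z_1,\dots,z_k$.

A substitution is *tame* if it replaces each $z_k$ by a term over $z_1,\dots,z_k$ with at most one occurrence of $z_k$. We write substitutions on the right and compose them from left to right. Tame substitutions preserve $\le$ and are closed under composition. Each $\mathrm{Prog}(\mathrm{false},s,\cdot)$ is tame.

For $x\in\{0,1\}^m$, let $t(x)$ be the Boolean value of $t$. Then $t=\bot$ iff $t(\mathbf 1)=0$. A substitution $g$ defines a map $F_g$ on valuations by $F_g(x)_k=(z_kg)(x)$. Thus
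$$(tg)(x)=t(F_g(x)),\qquad F_{gh}=F_g\circ F_h .$$

A *cascade map* is a monotone map on $\{0,1\}^m$ whose $k$th output depends only on the first $k$ inputs. If $g$ is tame, then $F_g$ is a cascade map. A cascade map has no cycle of length at least two. Otherwise, the first coordinate that varies along the cycle would be driven by a fixed monotone map on $\{0,1\}$, which cannot cycle.

### A.2 FOLLOWING A CONJUNCT

**Lemma 1** *Let $u\in M(T)$ and let $\rho$ be a term with $T\le\rho\le u$.*

1. *If $\rho\ne u$, then $\rho$ has two immediate subterms, one of which lies between $T$ and $u$.*
2. *$\rho$ has a subterm equal to $u$. For distinct members of $M(T)$ above $\rho$, these subterms can be chosen disjoint.*

*Proof.* The term $\rho$ is non-constant. If it is a single atom, then (W) gives $u'\in M(T)$ with $u'\le\rho\le u$, so $\rho=u$.

Suppose $\rho$ is $\rho_1\vee\rho_2$. Both parts lie below $u$. By (W), either one of them lies above $T$, or some $u'\in M(T)$ lies below $\rho$. The latter again gives $\rho=u$.

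Suppose $\rho$ is $\rho_1\wedge\rho_2$. Both parts lie above $T$, and $T$ is the meet of $\rho_1$, $\rho_2$ and $M(T)\setminus\{u\}$. By (C), one of the parts lies below $u$. This proves item 1.

Repeating item 1 gives a path of subterms, all below $u$, from the root to a subterm equal to $u$. The subterm chosen for another member $u'$ cannot lie on this path, since $u'\not\le u$. This proves item 2. ∎

It follows that if $g$ is tame, $t\in M(T)$, $u\in M(Tg)$ and $tg\le u$, then the level of $u$ is at most that of $t$. We call such a passage from $t$ to $u$ a *step*. It is *strict* if $tg\neq u$.

**Lemma 2** *Let $g_1,\dots,g_N$ be tame, and let $T_0,\dots,T_N$ be non-constant with $T_k=T_{k-1}g_k$. Suppose that $t_k\in M(T_k)$ all have level $\lambda$ and satisfy $t_{k-1}g_k\le t_k$. Let $\rho$ be a term over $z_1,\dots,z_\lambda$ with $T_0\le\rho\le t_0$.*

*If the number of strict steps is at least the height of $\rho$, then $\rho$ has an occurrence of $z_\lambda$ such that every subterm $\sigma$ containing it satisfies*
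$$T_N\le\sigma g_1\cdots g_N\le t_N .$$

*Proof.* Call a subterm $\sigma$ *trapped at time $k$* if $T_k\le\sigma g_1\cdots g_k\le t_k$. The root is trapped at time 0, and a trapped subterm stays trapped.

Suppose $\sigma$ is trapped at time $k-1$ and step $k$ is strict. Then $\sigma g_1\cdots g_k\le t_{k-1}g_k<t_k$. Unless $\sigma$ is a leaf, Lemma 1 shows that one of its immediate subterms is trapped at time $k$.

So at time $N$, a whole path from the root to some leaf $y$ is trapped. By Lemma 1, the term $yg_1\cdots g_N$ has a subterm equal to $t_N$, which has level $\lambda$. Tameness forces $y$ to be $z_\lambda$. ∎

**Lemma 3** *No tame substitution permutes two or more elements of $L$ cyclically.*

*Proof.* Suppose $T_kg=T_{k+1}$ is such a cycle, with indices modulo its length. Choose it so that the greatest length of a member is least and, subject to this, is attained by as few members as possible.

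The members are non-constant. They are not all atoms, since $g$ never raises the index of an atom. By duality, assume that a longest member is a conjunction.

We have $T_{k+1}\not\le T_k$, since otherwise applying $g$ repeatedly would make all members equal. Hence
$$D_k=\{t\in M(T_k): T_{k+1}\not\le t\}$$
is nonempty. For $u\in D_{k+1}$, fact (C) gives $t\in M(T_k)$ with $tg\le u$. This $t$ lies in $D_k$, because $T_{k+1}\le t$ would give $T_{k+2}\le u$.

Going backwards through these finite sets, we obtain a periodic sequence $t_k\in D_k$ with $t_kg\le t_{k+1}$. Its members have a common level $\lambda$. Also $t_k\ne t_{k+1}$, since only the latter lies above $T_{k+1}$.

If no step is strict, the $t_k$ form a cycle that contradicts our minimal choice. Otherwise infinitely many steps are strict. Apply Lemma 2 to a term for $t_0$ and to a term for $t_1$. For large $N$ it gives
$$z_\lambda g^N\le t_N\qquad\text{and}\qquad T_{N+1}\le z_\lambda g^N .$$
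This contradicts $t_N\in D_N$. ∎

### A.3 THREE POSITIONS

Consider six tame substitutions, called *generators*, each with an action on the positions $1,2,3$. Four are *moves*: each sends one position to an adjacent one and fixes the other two. The remaining two, $a$ and $b$, fix 1 and 3 and are undefined at 2. Moves can take any two distinct positions to any two distinct positions in the same order.

**Lemma 4** *There are no $T_1,T_2,T_3\in L$ such that*
$$T_ig=T_{g(i)}\quad\text{for every generator } g \text{ defined at } i, \tag{1}$$
*$T_2b=\bot$, and $T_2aw\ne\bot$ for every word $w$ in the generators.*

*Proof.* Suppose there are. We first replace the last two conditions by a self-dual one, and then descend.

**Two valuations.** Call a word a *loop* if it takes position 2 to itself. Choose a loop $e$ for which the image $Y$ of $F_e$ has least size. Prefixing moves cannot increase this size, so we may assume that $e$ takes all three positions to 2.

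For a loop $w$, the map $F_{ew}$ sends $Y$ into $Y$. It is onto, because $ewe$ is a loop. As cascade maps have no cycles, $F_{ew}$ fixes $Y$ pointwise.

Let $x_0$ be the limit of the decreasing sequence $F_{ebea}^{\,N}(\mathbf 1)$, and let $x_1=F_{ea}(x_0)$. Both lie in $Y$, so
$$x_1=F_{ea}(x_0),\qquad x_0=F_{eb}(x_1),\qquad F_{ew}\text{ fixes } x_0 \text{ and } x_1\text{ for every loop } w. \tag{2}$$

Call a triple *good* if it satisfies (1), $T_2(x_0)=0$ and $T_2(x_1)=1$. The given triple is good. Indeed, $T_2(x_0)=(T_2b)(x_1)=0$, and $T_2(x_1)=(T_2a(ebea)^N)(\mathbf 1)=1$ for large $N$.

From now on, let $T_1,T_2,T_3$ be a good triple of least total length. Its members are non-constant. If they were all atoms, tameness would make them equal. Every generator would then fix $T_2$, and (2) would give $T_2(x_0)=T_2(x_1)$. So some member is a conjunction or a disjunction.

Goodness and (2) are preserved if we dualise all terms, complement the valuations, and exchange $x_0$ with $x_1$ and $a$ with $b$. We may therefore assume that some member is a conjunction. For every loop $w$, (1) and (2) give
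$$(T_2aew)(x_0)=(T_2a)(x_0)=(T_2ea)(x_0)=T_2(x_1)=1. \tag{3}$$

**A graph of conjuncts.** A *node* is a pair $(i,t)$ with $t\in M(T_i)$ such that $(tw)(x_0)=0$ for some word $w$ taking $i$ to 2. Nodes exist, since $T_2(x_0)=0$. For each generator $g$, draw a $g$-edge from node $(i,t)$ to node $(g(i),u)$ whenever $tg\le u$.

Let $g$ be defined at $i$ and let $(g(i),u)$ be a node. By (C), some $t\in M(T_i)$ has $tg\le u$, and then $(i,t)$ is also a node. So every node at $g(i)$ has a $g$-predecessor at $i$.

Choose a strongly connected component $K$ that no edge enters from outside, and let $K_i=\{t:(i,t)\in K\}$. Each $K_i$ is nonempty. All their members have the same level $\lambda$. Write $z$ for $z_\lambda$.

We claim that the $g$-edges from $K_i$ to $K_{g(i)}$ form a bijection. Let $\|t\|\ge1$ be the least number of occurrences of $z$ in a term for $t$ over $z_1,\dots,z_\lambda$. By tameness and item 2 of Lemma 1, the $g$-successors $u$ of $t$ in $K$ satisfy $\sum_u\|u\|\le\|t\|$. Hence
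$$\sum_{u\in K_{g(i)}}\|u\|\le\sum_{t\in K_i}\|t\| .$$
All positions are reachable from each other, so equality holds throughout. Thus every $t$ has a successor and every $u$ has exactly one predecessor. This gives $|K_{g(i)}|\ge|K_i|$, where again equality must hold. The claim follows.

A word defined at $i$ therefore *carries* each member of $K_i$ along a unique path in $K$.

**Case 1: no edge in $K$ is strict.** A loop then permutes $K_2$ as a substitution, and so fixes it pointwise by Lemma 3. Choose $t_2\in K_2$, and put $t_i=t_2w$ for any word $w$ taking 2 to $i$. This does not depend on $w$, because a word returning from $i$ to 2 is injective on $K_i$.

The triple $t_1,t_2,t_3$ satisfies (1). We have $t_2(x_1)=1$, since $T_2\le t_2$. We have $t_2(x_0)=0$, since $(2,t_2)$ is a node and loops fix $t_2$. This is a shorter good triple, a contradiction.

**Case 2: some $g$-edge in $K$, leaving $(i,t)$, is strict.** Choose $j$ such that $g(j)$ is defined and differs from $g(i)$. Extend $g$ by moves to a word fixing both $i$ and $j$. Some positive power $\ell$ of this word carries $t$ back to itself, beginning with a strict step.

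Let $w_0$ consist of many copies of $\ell$, followed by moves taking $i$ to 2 and $j$ to some $j'\in\{1,3\}$. Let $t'\in K_2$ be the element to which $w_0$ carries $t$. Lemma 2, applied to a term for $t$, gives $T_2\le zw_0\le t'$. By Lemma 1, the term $zw_0$ has a subterm equal to $t'$. Since $t'$ has level $\lambda$, this subterm contains the only occurrence of $z$ in $zw_0$.

Now take a term $\sigma$ over $z_1,\dots,z_\lambda$ for some member of $K_j$, and let $\rho$ be the term $\sigma w_0$. If $w_0$ carries that member to $u\in K_{j'}$, then $T_{j'}\le\rho\le u$. Every occurrence of $z$ in $\rho$ lies in a copy of $zw_0$, and hence in a subterm equal to $t'$.

Carry $u$ along $ae$, which takes $j'$ to 2. Continue along a path in $K$ to $(i,t)$, and then along at least as many copies of $\ell$ as the height of $\rho$. Write the whole word as $aew_1$. By Lemma 2, its conclusion holds for a subterm of $\rho$ equal to $t'$. Therefore
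$$T_2aew_1\le t'aew_1\le t .$$

As $(i,t)$ is a node, there is a word $w_2$ taking $i$ to 2 with $(tw_2)(x_0)=0$. Then $w_1w_2$ is a loop and $(T_2aew_1w_2)(x_0)=0$. This contradicts (3). ∎

### A.4 DOUBLING

*Proof of Theorem 1.* The *label* of a feasible history is the conjunction, in $L$, of all formulae in the specification progressed through it. Histories with the same e-state have the same label. So it suffices to count labels, and we may assume that there are finitely many.

Let a state $s$ act on $L$ as $\mathrm{Prog}(\mathrm{false},s,\cdot)$. Since all rewards are positive, no formula pays before the parcel is delivered, and some formula pays at delivery. Let $T$ be the label of a history that leaves the parcel on the belt, and let $w$ be a state sequence. Then:

- if $w$ does not deliver the parcel, $Tw$ is the label of the extended history, and $Tw\ne\bot$;
- if $w$ delivers the parcel, $Tw=\bot$.

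For $1\le i\le n$ and each of the four station events $\xi$, put
$$\xi_i=\mathit{fwd}^{\,n-i}\ \xi\ \mathit{back}^{\,n-i}.$$
This performs $\xi$ on a parcel at position $i$ and leaves the other positions in $[1,n]$ unchanged. In particular, $T\,\mathit{deliver}_i=\bot$ iff the parcel is at $i$, so a label determines its position.

The *operations* of an interval $I\subseteq[1,n]$ are the words $\xi_i$ that move the parcel within $I$ or remove it from a position in $I$. An *$I$-set* is a nonempty set of labels with positions in $I$, which is closed under each operation of $I$ whenever that operation leaves the parcel on the belt. The labels with positions in $[1,n]$ form a $[1,n]$-set.

We prove by induction on $d=|I|$ that every $I$-set $X$ has at least $2^{\lfloor d/2\rfloor}$ members. Rename the positions of $I$ as $1,\dots,d$, and let $X_i$ be the labels in $X$ at position $i$. Each $X_i$ is nonempty, which settles $d\le2$.

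Let $d\ge3$. For $i=1,2,3$, put $J_i=[i,d-3+i]$, an interval of $d-2$ positions. Among the words in the operations of $J_i$ that take $i$ to itself, choose $e_i$ with $|X_ie_i|$ least. If $w$ is another such word, then $we_i$ permutes $X_ie_i$, and so fixes it pointwise by Lemma 3.

*Suppose some $X_ie_i$ has distinct members $T$ and $T'$.* We claim that the $J_i$-sets they generate are disjoint. Otherwise $Tw=T'w'$ for words $w,w'$ in the operations of $J_i$ that keep the parcel on the belt. Both words lead to the same position. Let $v$ consist of moves in $J_i$ from there back to $i$. Then
$$T=Twve_i=T'w've_i=T',$$
a contradiction. By induction, $|X|\ge2\cdot2^{\lfloor(d-2)/2\rfloor}$, as required.

*Suppose instead that each $X_ie_i$ is a singleton.* For $i=1,2,3$ respectively, choose moves taking the positions $(1,2,3)$ to
$$(1,d-1,d),\qquad(1,2,d),\qquad(1,2,3).$$
In each case position $i$ stays at $i$, and the other two end outside $J_i$. Let $w_i$ consist of these moves, then $e_i$, and then moves back to $(1,2,3)$.

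The word $w=w_1w_2w_3$ fixes the three positions and maps each of $X_1,X_2,X_3$ to a single label, say $T_1,T_2,T_3$. Take as generators the four moves among positions $1,2,3$, each followed by $w$, together with
$$a=\mathit{discard}_2\,w,\qquad b=\mathit{deliver}_2\,w .$$
Then $T_1,T_2,T_3$ have all the properties excluded by Lemma 4. So this case cannot occur. ∎

## B PROOF OF THEOREM 2

### B.1 A MONOTONE REALISATION

We write maps on a finite set $Q$ on the right, and use $a^{-1}$ for preimage. A set $\Sigma$ of maps is *aperiodic* if no composite of them permutes two or more elements cyclically.

We use the following form of the theorem of (Krohn and Rhodes, 1965). If $\Sigma$ is aperiodic, there are a set $Z$ of bit vectors of equal length, a surjection $\pi:Z\to Q$, and maps $H_a:Z\to Z$ with $\pi(H_a(v))=\pi(v)a$. Moreover, whether $H_a$ sets, clears or keeps bit $k$ is determined by $a$ and the earlier bits.

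Replace each bit by the pair consisting of it and its complement, and call the resulting vectors *codes*. The codes form an antichain. Any function of the earlier bits is a monotone function of their pairs. Hence each $H_a$, acting on codes, extends to a cascade map on all vectors of the doubled length.

**Lemma 5** *Let $\Sigma$ be an aperiodic set of maps on a nonempty finite set $Q$. There are a number $m$, a monotone map $h:\{0,1\}^m\to2^Q$, and cascade maps $F_{a,G}$ for $a\in\Sigma$ and $G\subseteq Q$, monotone in $G$, such that $h(\mathbf 0)=\emptyset$, $h(\mathbf 1)=Q$, and*
$$h(F_{a,G}(x))=a^{-1}(G\cap h(x))\qquad\text{for all }x\in\{0,1\}^m. \tag{4}$$

*Proof.* We use induction on $|Q|$, and then on $|\Sigma|$. If every map in $\Sigma$ is the identity, let $x$ be a subset of $Q$, with $h(x)=x$ and $F_{a,G}(x)=G\cap x$.

Otherwise choose $c\in\Sigma$ other than the identity. By aperiodicity, its image $Q'$ is smaller than $Q$. Let $\mathcal M$ be the monoid generated by $\Sigma\setminus\{c\}$. We have three ingredients:

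- $h^1$ and $F^1$, by induction, for $\Sigma\setminus\{c\}$ on $Q$;
- $h^2$ and $F^2$, by induction, for the restrictions to $Q'$ of the maps $\mu c$ with $\mu\in\mathcal M$;
- codes and cascade maps $H_a$ for the aperiodic maps $\mu\mapsto a\mu$ on $\mathcal M$, where $a\in\Sigma\setminus\{c\}$.

The new vector is $x=(y,v,\alpha,\beta,K,y')$, in this order. Here $y$ and $y'$ are arguments of $h^1$ and $h^2$, the vector $v$ has the length of a code, $\alpha$ and $\beta$ are bits, and $K\subseteq Q'$. Call $x$:

- *high* if $\beta=1$, or if $\alpha=1$ and $v$ lies strictly above a code;
- *proper with value $\mu$* if $\beta=0$, $\alpha=1$ and $v$ is a code of $\mu$;
- *low* otherwise.

Raising bits keeps a high vector high. It makes a proper vector high unless $(v,\alpha,\beta)$ is unchanged. Define
$$W(x)=\begin{cases}\emptyset&\text{if } x\text{ is low},\\ (\mu c)^{-1}(K\cap h^2(y'))&\text{if } x\text{ is proper with value }\mu,\\ Q&\text{if } x\text{ is high},\end{cases}$$
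and put $h(x)=h^1(y)\cap W(x)$. Then $h$ is monotone, $h(\mathbf 0)=\emptyset$ and $h(\mathbf 1)=Q$.

For $a\ne c$, the map $F_{a,G}$ keeps $K$ and $y'$, and makes the simultaneous assignments
$$y\leftarrow F^1_{a,G}(y),\qquad v\leftarrow H_a(v),\qquad \alpha\leftarrow\alpha\wedge[v\ge\text{some code}],\qquad\beta\leftarrow[x\text{ is high}].$$
High vectors stay high and low vectors stay low. A proper vector with value $\mu$ becomes proper with value $a\mu$. So $W(x)$ becomes $a^{-1}W(x)$, and (4) follows.

The map $F_{c,G}$ sets $y$ to $\mathbf 1$, $v$ to a fixed code of the identity, $\alpha$ to 1 and $\beta$ to 0. Using the old values, it also assigns
$$K\leftarrow G\cap h^1(y)\cap Q',\qquad y'\leftarrow\begin{cases}\mathbf 0&\text{if } x\text{ is low},\\ F^2_{\mu c,K}(y')&\text{if } x\text{ is proper with value }\mu,\\ \mathbf 1&\text{if } x\text{ is high}.\end{cases}$$
In all three cases, the new value of $h^2(y')$ is $W(x)\cap Q'$. Hence
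$$h(F_{c,G}(x))=c^{-1}\big(G\cap h^1(y)\cap W(x)\cap Q'\big)=c^{-1}(G\cap h(x)).$$

Every assignment is monotone in $x$ and $G$, and each new bit depends only on itself and on earlier bits. ∎

### B.2 THE FORMULAE

*Proof of Theorem 2.* Let $Q$ be the set of residuals of $R$, with $q_0=R$. A state $s$ acts on $Q$ by $R_u\mapsto R_{us}$. We write $qs$ for the next residual and $q(s)$ for the reward earned. Apply Lemma 5 to these maps together with the identity $\iota$.

Fix a nonzero value $r$ of $R$. Put $G_{s,\mathrm{true}}=Q$ and $G_{s,\mathrm{false}}=\{q:q(s)\ne r\}$, and let
$$\Phi_{s,b}=F_{\iota,G_{s,b}}\circ F_{s,Q}.$$
These are cascade maps, monotone in $b$. By (4),
$$q\in h(\Phi_{s,b}(x))\iff q\in G_{s,b}\ \text{ and }\ qs\in h(x). \tag{5}$$

**Construction.** Write
$$\Phi_{s,b}(x)_k=A^k_{s,b}\vee(E^k_{s,b}\wedge x_k),$$
where $A^k_{s,b}$ and $E^k_{s,b}$ are the values at $x_k=0$ and $x_k=1$. They are monotone in $x_1,\dots,x_{k-1}$ and in $b$.

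We define formulae $X_1,\dots,X_m$ in turn. Express these functions with $\wedge$, $\vee$ and constants, and substitute $\bigcirc X_j$ for $x_j$. Let $\chi_s$ be the conjunction of literals describing $s$. Put
$$A^k=\bigvee_{s\in S}\Big(\chi_s\wedge\big(A^k_{s,\mathrm{false}}\vee(\$\wedge A^k_{s,\mathrm{true}})\big)\Big),$$
define $E^k$ in the same way, and let $X_k=E^k\,\mathsf U\,A^k$. Then $\mathrm{Prog}(b,s,X_k)$ is distributively equivalent to $\Phi_{s,b}(X_1,\dots,X_m)_k$.

For $q\in Q$, let $f_q$ express the monotone condition $q\in h(X_1,\dots,X_m)$. By (5), up to distributive equivalence,
$$\mathrm{Prog}(b,s,f_q)=\begin{cases}\bot&\text{if } b=\mathrm{false}\text{ and }q(s)=r,\\ f_{qs}&\text{otherwise}.\end{cases} \tag{6}$$

No $f_q$ is equivalent to $\bot$, since $h(\mathbf 1)=Q$. So $f_{q_0}$ pays exactly at the histories with reward $r$, never progresses to $\bot$, and progresses through $u$ to $f_{R_u}$.

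**Reward-normality.** Fix $\Gamma$ and $B$, and let $b_i$ be true iff $\Gamma(i)\in B$. If $B$ omits a prefix of $\Gamma$ with reward $r$, then progression with the values $b_i$ reaches $\bot$ by (6). Hence $\Gamma\not\models_Bf_{q_0}$.

Suppose $B$ omits no such prefix, and write $\Phi_i$ for $\Phi_{\Gamma_i,b_i}$. The vectors $(\Phi_i\circ\dots\circ\Phi_N)(\mathbf 1)$ decrease with $N$, so they reach a limit $x^i$. We have $x^i=\Phi_i(x^{i+1})$, and (5) gives $q_0\in h(x^0)$.

We show by induction on $k$ that $X_k$ holds at stage $i$ whenever $x^i_k=1$. By the induction hypothesis and monotonicity, $x^i_k=1$ implies one of two things. Either $A^k$ holds at stage $i$, or $E^k$ holds at stage $i$ and $x^{i+1}_k=1$. Repeating this, $E^k$ holds forever or until $A^k$ does, which is the weak until $X_k$. Since $h$ is monotone, $\Gamma\models_Bf_{q_0}$.

Thus $\Gamma\models_Bf_{q_0}$ iff $B$ contains all prefixes of $\Gamma$ with reward $r$. So $f_{q_0}$ is reward-normal and represents the histories with reward $r$.

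**Conclusion.** Let $\phi$ contain the pair $(f_{q_0}:r)$ constructed in this way for each nonzero value $r$. It represents and pays $R$. By (6), histories with the same residual give equivalent progressions. Conversely, equivalent progressions make the same future payments, so their histories have the same residual. ∎
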